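# OCBA with Tied Best Designs: A Cube-Root Law for the Allocation and Iterated-Logarithm Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal computing budget allocation (OCBA) is a standard method for selecting the best of finitely many simulated designs. Its convergence theory assumes a unique best design. We determine how the sequential OCBA-2 Algorithm behaves when $m\ge2$ designs share the best mean, for Gaussian samples with known variances and distinct non-best means. If $m\ge3$, the algorithm spends almost all of its budget on two of the best designs, and its sampling proportions almost surely fail to converge. After $t$ iterations, the third most sampled design has $t^{X}$ samples, where $X$ has an explicit limit law on $(0,1)$ that depends only on $m$. For $m=3$, the probability that $X>a$ tends to $((2-2a)/(2+a))^{1/3}$. The neglected best designs are underestimated by $(1+o(1))\sqrt{2\log\log t}$ standard errors. Finally, for every $m\ge2$, the cumulative regret is asymptotic to the Lai–Robbins constant times $\log\log t$.

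## 1 Introduction

In ranking and selection, a limited number of samples is divided among competing system designs in order to find the one with the largest mean. Equal means arise naturally in simulation. For example, designs that differ only in a redundant resource can have identical performance. They are also the null hypothesis of any later test that one design is better than another.

OCBA derives its sampling rules from optimality conditions for a static allocation [2, 8]. Li and Gao [13] studied two such rules, OCBA-1 and OCBA-2. The latter comes from [7] and is the known-variance Gaussian case of the balancing rule in [3]. With a unique best design, its sampling proportions converge to positive limits, so its cumulative regret (CR) is linear [13]. Convergence of the proportions does not by itself control the probability of false selection. Wu and Zhou [18] showed this through rare events that freeze the sampling of a design, and Li and Wan [14] showed that ties among *inferior* designs preclude exponential decay. Jourdan et al. [10] observed related difficulties for a greedy top-two rule. All of these works assume a unique best design.

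Multiple correct answers have been treated with specially designed fixed-confidence procedures [6, 16]. The closest results on the dynamics of an existing algorithm concern regret minimization. Kalvit and Zeevi [11] proved that UCB divides its samples evenly between tied optimal arms. Han [9] proved that under Thompson sampling, the proportions of the optimal arms converge in law to the invariant distribution of a diffusion, and that the standardized sample means have proper limit laws. Instability and bias under ties are studied further in [15, 17].

We ask what OCBA-2 does when the best design is not unique. The answer is of a different kind from those above: even the *exponent* of a sample size is random in the limit, and some standardized means diverge. Our contributions are the following.

- For $m\ge3$ best designs, we find the exact limit law of the exponent of the third largest sample size. It follows that two designs take almost the whole budget. We also show that the proportions almost surely do not converge.
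- We find the exact first-order estimation error of the other $m-2$ best designs at a deterministic budget. Their usual confidence intervals have coverage tending to zero.
- For $m\ge2$, we show that the CR of the unmodified algorithm has order $\log\log t$, and we identify the constant.

Section 2 describes the setting, Section 3 treats the allocation and the estimates, and Section 4 treats CR. Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Optimality Conditions

The problem is specified by the following quantities.

| Symbol | Meaning |
|---|---|
| $k\ge3$ | number of designs |
| $\mu_i,\ \sigma_i^2$ | unknown mean and known positive variance of design $i$ |
| $\mu_b$ | largest mean |
| $\mathcal B,\ m$ | set of designs with mean $\mu_b$, and its size |
| $\delta_i$ | gap $\mu_b-\mu_i$ |

All samples are independent, and those of design $i$ have law $\mathcal N(\mu_i,\sigma_i^2)$. When $\mathcal B=\{b\}$, the static proportions $\alpha_i$ that maximize the decay rate of the false selection probability satisfy [8]

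$$\frac{\alpha_b^2}{\sigma_b^2}=\sum_{i\ne b}\frac{\alpha_i^2}{\sigma_i^2},\qquad \frac{\delta_i^2}{\sigma_i^2/\alpha_i+\sigma_b^2/\alpha_b}=\frac{\delta_j^2}{\sigma_j^2/\alpha_j+\sigma_b^2/\alpha_b}\quad(i,j\ne b).\tag{1}$$

If gaps vanish, (1) no longer says how to divide the budget among the tied designs. **Throughout, we assume that $m\ge2$ and that the gaps $\delta_i$, $i\notin\mathcal B$, are pairwise distinct.** The case $m=k$ is allowed.

### 2.2 Algorithm Description

At iteration $t$, let $N_i^{(t)}$, $\alpha_i^{(t)}$ and $\hat\mu_i^{(t)}$ be the sample size, sampling proportion and sample mean of design $i$. We drop the superscript when the iteration is clear. The *leader* $\hat b$ is the design with the largest sample mean, and the other designs are *challengers*. Put

$$u_i=\frac{N_i}{\sigma_i},\qquad s_i=\frac{\sigma_i}{\sqrt{N_i}},\qquad D_{ij}=\frac{\hat\mu_i-\hat\mu_j}{\sqrt{s_i^2+s_j^2}}.$$

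> **OCBA-2 Algorithm** (integer inputs $n_0,\Delta\ge1$)
>
> Take $n_0$ samples of every design. Then, for $t=0,1,2,\dots$:
>
> 1. If $u_{\hat b}^2<\sum_{i\ne\hat b}u_i^2$, take $\Delta$ samples of $\hat b$.
> 2. Otherwise, take $\Delta$ samples of the challenger $i$ that minimizes $D_{\hat bi}$.

We call these *leader iterations* and *challenger iterations*, respectively. The *level* of a challenger iteration is $W=\min_{i\ne\hat b}D_{\hat bi}$. The rule does not depend on the budget, so we let it run indefinitely.

### 2.3 Performance Measures

We describe the allocation by the ordered sample sizes $N_{(1)}\ge N_{(2)}\ge\cdots$. Estimation error and sampling cost are measured by

$$Z_i^{(t)}=\frac{\hat\mu_i^{(t)}-\mu_i}{s_i^{(t)}},\qquad {\rm CR}_t=\sum_{i\notin\mathcal B}\delta_i\,\mathbb E\big[N_i^{(t)}\big].$$

As in [13], $a_t\cong b_t$ means $a_t/b_t\to1$.

## 3 Asymptotic Analysis on the Sample Allocation

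We begin with two bounds that hold on every sample path.

**Lemma 3.1.** *There is a constant $C$ such that, for all $t\ge1$:*

*(i) the three largest of the $u_i$ satisfy $u_{(1)}\le u_{(2)}+Cu_{(3)}$;*

*(ii) $N_i^{(t)}\le C(1+\zeta_t^2)$ for $i\notin\mathcal B$, where $\zeta_t=\max_j\max_{t'<t}|Z_j^{(t')}|$.*

Thus two designs always hold a positive fraction of the budget. Our main theorem describes the third. For $a\in(0,1)$ and $y\in[0,1]$, define

$$y_a=\frac{2-2a}{2+a},\qquad q_\nu(y)=\frac{\nu(1-y)}{\nu(1-y)+3y},\qquad \psi_m(y)=\Big(1+\sum_{\nu=2}^{m-2}(1-q_\nu(y))\Big)\prod_{\nu=2}^{m-2}q_\nu(y),$$

$$\Psi_m(a)=\frac{y_a^{1/3}}{3}\int_{y_a}^1y^{-4/3}\psi_m(y)\,dy.\tag{2}$$

Here $\psi_3\equiv1$. Since $\psi_m$ is continuous and $\psi_m(0)=1$, the function $\Psi_m$ is continuous, with $\Psi_m(0+)=0$ and $\Psi_m(1-)=1$.

**Theorem 3.1.** *Let $m\ge3$. The OCBA-2 Algorithm has the following properties.*

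*(i) For every $a\in(0,1)$, $\mathbb P\big(N_{(3)}^{(t)}\le t^a\big)\to\Psi_m(a)$. In particular, when $m=3$,*

$$\lim_{t\to\infty}\mathbb P\big(N_{(3)}^{(t)}>t^a\big)=\Big(\frac{2-2a}{2+a}\Big)^{1/3}.$$

*(ii) Let $i,j$ be the two most sampled designs at iteration $t$. Then $\mathbb P(i,j\in\mathcal B)\to1$. Moreover, $\alpha_i^{(t)}-\sigma_i/(\sigma_i+\sigma_j)\to0$ in probability, and likewise for $j$.*

*(iii) With probability one, $(\alpha_1^{(t)},\dots,\alpha_k^{(t)})$ does not converge.*

The limit law does not involve the variances, the non-best designs, $n_0$ or $\Delta$. With three identical designs, the exponent of the smallest sample size has limiting median $14/17$. The probability that one of the three has fewer than $\sqrt t$ samples tends to $1-(2/5)^{1/3}\approx0.26$.

**Remark 3.1.** Here is an informal explanation for $m=3$. A lagging design stalls when its standardized mean is unusually low. It resumes only when the other two designs happen to look equally far apart. On the scale of log sample size, such extreme events are nearly Poisson. Only low values stall the lagging design, whereas the other two can separate in either direction. The two kinds of events therefore occur at rates in the ratio $1:2$, which produces the exponent $1/3$. $\square$

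The neglected designs are also badly estimated.

**Theorem 3.2.** *Let $m\ge3$, and let $\mathcal B_t$ consist of the best designs other than the two most sampled designs at iteration $t$. Then*

$$\max_{j\in\mathcal B_t}\left|\frac{Z_j^{(t)}}{\sqrt{2\log\log t}}+1\right|\to0\quad\text{in probability.}$$

Under static sampling, deviations of this size occur only at rare random times. Under OCBA-2 they are typical at a budget fixed in advance. For any fixed $c$, the intervals $\hat\mu_j\pm cs_j$ miss the true mean for all $j\in\mathcal B_t$ with probability tending to one. Similarly, pairwise $z$-tests at any fixed level declare some of the equally good designs different with probability tending to one.

## 4 Asymptotic Analysis on Cumulative Regret

Li and Gao [13] added an exploitation step to OCBA-2 in order to reduce its linear CR. With a tie at the top, the CR is small without any modification.

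**Theorem 4.1.** *Let $2\le m<k$. The OCBA-2 Algorithm has the following properties.*

*(i) For $i\notin\mathcal B$, $\ N_i^{(t)}/\log\log t\to2\sigma_i^2/\delta_i^2$ almost surely and in $L^1$.*

*(ii)* $\displaystyle {\rm CR}_t\cong\Big(\sum_{i\notin\mathcal B}\frac{2\sigma_i^2}{\delta_i}\Big)\log\log t.$

**Remark 4.1.** The constant in (ii) is the coefficient of $\log t$ in the Lai–Robbins lower bound [12] for Gaussian samples with known variances. There is no conflict with that bound, which applies only to algorithms with subpolynomial regret on all instances. Policies with arbitrarily slow *almost sure* regret growth are known [4], but (ii) concerns the expectation. Part (i) also shows that the non-best designs follow the ratios $N_i\propto\sigma_i^2/\delta_i^2$ of [2] exactly in the limit, although OCBA-2 is built on (1). $\square$

## 5 Conclusions

A tie at the top reduces the CR of OCBA-2 from order $t$ to order $\log\log t$. With three or more tied designs, all but two of them typically receive a random fractional power of the budget and appear significantly inferior.

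These results are asymptotic. The natural time scale is $\log t$, so convergence may be slow, and we make no finite-budget claims. The behavior of OCBA-1, the case of estimated variances, and the joint law of all $m-2$ exponents remain open.

# Appendix

We take $\mu_b=0$. Positive constants $C,c$ may change from line to line and depend on the instance, $n_0$ and $\Delta$. Constants in probability bounds may also depend on the fixed parameters $\varepsilon$ and $K$ introduced below.

## A.1 Proof of Lemma 3.1

*Proof of (i).* In a challenger iteration the leader has the largest $u$-value. Hence, in either kind of iteration, the sampled design $i$ satisfies $u_i^2\le\sum_{j\ne i}u_j^2$. Sample sizes never decrease, so $u_i\le\sum_{j\ne i}u_j+C$ at all times. Since $u_{(3)}\ge c$, (i) follows.

*Proof of (ii).* Before iteration $t$, we have

$$\Big|D_{ij}-\frac{\mu_i-\mu_j}{\sqrt{s_i^2+s_j^2}}\Big|\le\sqrt2\,\zeta_t.$$

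Some challenger belongs to $\mathcal B$, so every level lies in $[0,\sqrt2\zeta_t]$. If $i\notin\mathcal B$ is sampled as a challenger, then $s_{\hat b}\le Cs_i$, and thus $|\mu_{\hat b}-\mu_i|\le C\zeta_ts_i$. No other design has mean $\mu_i$, so $N_i\le C\zeta_t^2$.

If $i\notin\mathcal B$ is sampled as the leader, some $j\ne i$ has $N_j\ge cN_i$. If $\mu_j>\mu_i$, then $\hat\mu_i\ge\hat\mu_j$ gives $\mu_j-\mu_i\le C\zeta_ts_i$, so again $N_i\le C\zeta_t^2$. Otherwise $\mu_j<\mu_i$ and $N_i\le CN_j$. Induction from the worst design upward proves (ii). $\square$

## A.2 Preliminaries

**Positions and channels.** We use the logarithmic time change of Darling and Erdős [5]. Write the sum of the first $N$ samples of design $i$ as $N\mu_i+\sigma_iS_i(N)$, with independent Brownian motions $S_i$. Then

$$U_i(r)=S_i(\sigma_ie^r)/\sqrt{\sigma_ie^r}$$

is a stationary Ornstein–Uhlenbeck (OU) process with covariance $e^{-|r-r'|/2}$. Call $r_i=\log u_i$ the *position* of design $i$, so that $Z_i=U_i(r_i)$ and $s_i=\sqrt{\sigma_i}\,e^{-r_i/2}$.

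Let $R=r_{(1)}\ge r_{(2)}\ge\cdots$ be the ordered positions. The *top two* are the designs with the two largest positions. We have $R=\log t+O(1)$, and Lemma 3.1(i) gives

$$R-r_{(2)}\le Ce^{r_{(3)}-R}\le C.\tag{A.1}$$

For distinct $i,j\in\mathcal B$, define the *single channels* and *pair channels*

$$V_j=-U_j,\qquad V_{ij}=\frac{\sqrt{\sigma_i}\,U_i-\sqrt{\sigma_j}\,U_j}{\sqrt{\sigma_i+\sigma_j}}.$$

Each channel has the same law as $U_1$. An unordered pair of designs has two channels.

**Blocks and stages.** Fix a sufficiently small $\varepsilon>0$. For a large parameter $L$, put

$$z=\sqrt{2\log L},\quad w=(\log L)^2,\quad \ell=(\log L)^3,\quad h=\ell/L,\quad \eta=L^{-5},\quad n_*=\lceil1/h\rceil.$$

Call a quantity *negligible* if it is $O(e^{-cw})$. Negligible quantities are $o(\eta)$.

Let $T_n=\sqrt L+n\ell$. For $0\le n<n_*$, *block* $n$ is $[T_n,T_{n+1})$, and its *core* is $[T_n+2w,T_{n+1}-2w]$. Let $\tau_n$ be the first iteration with $R\ge T_n$. *Stage* $n$ consists of the iterations in $[\tau_n,\tau_{n+1})$. Let $A_n$ be the two members of $\mathcal B$ with the largest positions at $\tau_n$, with ties broken by index.

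Take additional independent standard normal variables $\xi_{i,n}$. On block $n$, set

$$U_i^n(r)=U_i(r)+e^{-(r-T_n)/2}\big(\xi_{i,n}-U_i(T_n)\big).$$

Let $\mathcal G_n$ be generated by all $U_i(r)$ with $r\le T_n$ and all $\xi_{i,n'}$ with $n'<n$. The $U_i^n$ are independent stationary OU processes, independent of $\mathcal G_n$. The positions at $\tau_n$, and hence $A_n$, are $\mathcal G_n$-measurable, because earlier decisions use only positions below $T_n$.

The *height* $Y_{\kappa,n}$ of channel $\kappa$ in block $n$ is its maximum over the core, computed with $U^n$ in place of $U$. All heights have the same tail function $Q(y)=\mathbb P(Y_{\kappa,n}\ge y)$. Since $Q$ dominates the standard normal tail, for large $L$ we have

$$Q((1-\varepsilon)z)\ge L^{-1+\varepsilon}.\tag{A.2}$$

The *summit* of $(\kappa,n)$ is a maximizer of $V_\kappa$ over the core. For a single channel $j$, we maximize only over the possible positions of design $j$. Thus $j$ can pass a summit only by being sampled there.

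**A regularity event.** Let $r_{\min}$ be the smallest initial position. Let $\mathcal E$ be the event that the following hold on $[r_{\min},2L]$:

- (E1) $\sum_i\max_IU_i^2\le(1+\varepsilon)z^2$ for every interval $I$ of length at most $4\ell$;
- (E2) $|U_i(r)-U_i(r')|\le Cz|r-r'|^{1/3}$ for all $i,r,r'$;
- (E3) $|U_i(r)|\le3z/4$ for $r\le2\sqrt L$, and $|\xi_{i,n}|\le2z$, for all $i,n$.

The Borell–TIS inequality [1, Theorem 2.1.1] says that the supremum of an almost surely bounded centered Gaussian process with variances at most $\sigma^2$ has finite mean, and exceeds that mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$. Splitting $I$ into unit intervals gives

$$\mathbb E\exp\big(\lambda\max_IU_i^2\big)\le C_\lambda(1+|I|),\qquad 0<\lambda<\tfrac12.\tag{A.3}$$

Choose $\lambda$ with $2\lambda(1+\varepsilon)>1$. By independence, (E1) fails with probability at most $CL\ell^kL^{-2\lambda(1+\varepsilon)}$. For (E2), apply Borell–TIS to the Hölder quotients on intervals of length two, and use (E1) when $|r-r'|\ge1$. For (E3), use (A.3) and a union bound. Altogether, $\mathbb P(\mathcal E^c)\le L^{-c}$.

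On $\mathcal E$, while $R\le2L$, Lemma 3.1(ii) keeps non-best designs at positions at most $C\log z$. So in every stage the top two belong to $\mathcal B$, and the members of $A_n$ have positions at least $T_n-C$ at $\tau_n$.

On a core, $U^n-U$ and the spacing of possible positions are negligible. Hence

$$V_\kappa\le Y_{\kappa,n}+\eta\ \text{ on the core},\qquad V_\kappa\ge Y_{\kappa,n}-\eta\ \text{ at the summit}.\tag{A.4}$$

For $i,j\in\mathcal B$, (E1) and (E2) also give

$$\begin{aligned}|D_{ij}-V_j(r_j)|&\le Cze^{-w/2}&&\text{if } r_j\le r_i-w,\\ |D_{ij}-V_{ij}(r)|&\le Cz\gamma^{1/3}&&\text{if }|r_i-r|,|r_j-r|\le\gamma\le1.\end{aligned}\tag{A.5}$$

**Lemma A.1.** *On $\mathcal E$, for large $L$, the following hold in each stage $n$.*

*(a) At a challenger iteration with $W\ge(1-3\varepsilon)z$, we have $r_{(3)}\le R-w$. If $\hat b,i$ are the top two, then $V_{\hat bi}(R)\ge W-\eta$, and $V_j(r_j)\ge W-\eta$ for every other $j\in\mathcal B$.*

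*(b) Suppose $j\in\mathcal B$ is sampled while $V_j(r_j)\ge(1-2\varepsilon)z$, and either $j\notin A_n$ or $r_j\le R-w$. Then this is a challenger iteration, and $W\ge V_j(r_j)-\eta$.*

*(c) Suppose $V_{ij}(r)\ge(1-2\varepsilon)z$ at a point $r$ of the core. Then, for a constant $C_\varepsilon$, some iteration with $r\le R\le r+1$ satisfies one of the following:*

- *(c1) the top two are $i,j$, design $j$ is sampled as a challenger, and $W\ge V_{ij}(r)-\eta$;*
- *(c2) a design in $\mathcal B\setminus\{i,j\}$ has position at least $R-C_\varepsilon$.*

*Proof.* Let $\rho=\sqrt{\sigma_{\max}/(\sigma_{\max}+\sigma_{\min})}<1$. At a challenger iteration the leader has position $R$. For a challenger $j\in\mathcal B$, therefore,

$$D_{\hat bj}=a_jZ_{\hat b}-\sqrt{1-a_j^2}\,Z_j,\qquad 0\le a_j\le\rho.$$

(a) Suppose two challengers $i,j$ have positions above $R-w$. From $D_{\hat bi}\ge W$ we get $Z_{\hat b}^2+Z_i^2\ge(1-6\varepsilon)z^2$. By (E1), $Z_j^2\le7\varepsilon z^2$. Then $D_{\hat bj}\le(\rho\sqrt{1+\varepsilon}+\sqrt{7\varepsilon})z<W$, a contradiction. The remaining claims follow from (A.1) and (A.5).

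(b) By (E3), $r_j>2\sqrt L$. By (E1), the squared maxima of the other $|U_i|$ on $[r_j-2\ell,r_j+2\ell]$ sum to at most $5\varepsilon z^2$.

In a leader iteration, some $i\ne j$ would have $r_i\ge r_j-\log k$. Such an $i$ lies in $\mathcal B$. Considering separately $r_i\le r_j+2\ell$ and $r_i>r_j+2\ell$, we get

$$|\hat\mu_i|\le C(\sqrt\varepsilon+e^{-\ell})zs_j.$$

But $\hat\mu_j\le-(1-2\varepsilon)zs_j$, so $j$ could not be the leader. Hence this is a challenger iteration.

Suppose $r_j>R-w$. Then $j\notin A_n$, so $A_n$ contains a challenger $i\ne j$. Both $i$ and $\hat b$ have positions within $2\ell$ of $r_j$. Consequently,

$$D_{\hat bi}\le\sqrt{5\varepsilon}\,z<\big(\sqrt{1-\rho^2}\,(1-2\varepsilon)-\sqrt{5\varepsilon}\big)z\le D_{\hat bj},$$

which contradicts the choice of $j$. So $r_j\le R-w$, and (A.5) applies.

(c) Choose $\gamma\in(0,1/4)$ such that $C(2\gamma)^{1/3}\le\varepsilon$ in (A.5). Suppose (c2) never holds. If $C_\varepsilon$ is large, (A.1) shows that while $r\le R\le r+1$, the top two are $i,j$ and both are within $\gamma$ of $R$.

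Since $R$ moves in negligible steps, $j$ must be sampled while $r\le R\le r+2\gamma$. At the first such iteration, $r_j$ exceeds $r$ by at most a negligible amount. Also $D_{ij}\ge(1-3\varepsilon)z>0$ by (A.5). So this is a challenger iteration with leader $i$ and $W=D_{ij}$. By (a) and (A.1), $R-r_j$ is negligible. Both positions are thus negligibly close to $r$, and (A.5) gives (c1). $\square$

## A.3 Proof of Theorem 3.1

Put $d=m-2\ge1$.

*Proof of (i).* We reduce the algorithm to a jump process driven by a bounded expected number of extreme heights, and then solve its forward equation.

**Step 1: peaks.** For an OU process on $[0,T]$, the variable $U(0)+U(T)+\frac12\int_0^TU$ has covariance $2$ with every $U(r)$, and variance $4+T$. Hence $U$ is the sum of a Gaussian constant of variance $4/(4+T)$ and an independent process. So the heights have a positive density bounded by $\ell$.

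Define the *mark* $X_{\kappa,n}=Q(Y_{\kappa,n})/h$. It is uniform on $(0,1/h)$, and a smaller mark means a greater height. Fix $K>0$. Call $(\kappa,n)$ a *peak* if $X_{\kappa,n}\le K$, that is, if $Y_{\kappa,n}\ge y^*:=Q^{-1}(Kh)$. By (A.2), $y^*\ge(1-\varepsilon)z$ for large $L$. The number of peaks is a finite sum of binomial variables, and its second moment is bounded in $L$.

Let $\mathcal F_K$ be the event that:

- (F1) each block has at most one peak;
- (F2) heights in different blocks differ by more than $10\eta$, and no height is within $10\eta$ of $y^*$;
- (F3) all channels stay below $y^*$ on $[T_0,T_{n_*}]$ outside the cores.

If $\kappa\ne\kappa'$ or $|r-r'|\ge1$, the correlation of $V_\kappa(r)$ and $V_{\kappa'}(r')$ is at most some $\rho'<1$. Apply Borell–TIS to their sum on unit squares. The probability that a given block contains two such values, both at least $(1-\varepsilon)z$, is at most

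$$L^{-2(1-\varepsilon)^2/(1+\rho')+o(1)}\le L^{-1-c}.\tag{A.6}$$

The same bound holds for $U^n$, which controls (F1). The density bound shows that (F2) fails with probability at most $CL^2\ell\eta$.

For (F3), let $p$ be the probability that a channel reaches $y^*$ on an interval of length $4w$. A core contains at least $\ell/(5w)$ disjoint such intervals. Outside the event in (A.6), at most two of them are hit. Therefore $p\ell/(5w)\le2Kh+\ell L^{-1-c}$. Summing over the $n_*+1$ gaps, we conclude that

$$\mathbb P\big((\mathcal E\cap\mathcal F_K)^c\big)\le C/\log L.\tag{A.7}$$

Let $\bar X_n$ be the smaller of the marks in block $n$ of the two channels of the pair $A_n$. We record two facts on $\mathcal E\cap\mathcal F_K$.

**Fact 1.** *Let some peak have height $Y$ and mark $x$. Suppose a challenger iteration in stage $n$ has $W\ge Y-2\eta$. Then the top two are $A_n$, and $\bar X_n\le x$. Moreover, each $j\in\mathcal B\setminus A_n$ is in the core of a peak $(j,n')$ with $n'<n$ and mark at most $x$.*

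Indeed, Lemma A.1(a) gives one pair value and $d$ single values that are at least $Y-3\eta$. By (E3), (F3) and (A.4), they lie in cores with heights at least $Y-4\eta$. By (F1) and (F2), these are peaks of height at least $Y$. The pair peak is in block $n$, so the single peaks are in earlier blocks. Their designs have positions at most $T_n-2w$ and therefore lie outside $A_n$.

**Fact 2.** *If $j\in\mathcal B\setminus A_n$ passes the summit of one of its peaks in stage $n$, then Fact 1 applies to that peak, and $\bar X_n$ is smaller than its mark.*

This follows from Lemma A.1(b) and (A.4), since distinct peaks have distinct marks.

**Step 2: most of the time, $d$ designs are held back.** For $j\in\mathcal B$, define

$$x_j(n)=\min\{X_{j,n'}:\ n'<n,\ j\text{ has not passed the summit of }(j,n')\text{ at }\tau_n\},$$

with $\min\emptyset=\infty$, and let $M_n=\max_{j\in\mathcal B\setminus A_n}x_j(n)$. These variables are $\mathcal G_n$-measurable and do not depend on $K$. On $\mathcal E$, $x_j(n)=\infty$ for $j\in A_n$.

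By Fact 2 and (F1), the increment of $\#\{j:x_j(n)\le K\}$ over stage $n$ is at least

$$\sum_{j\in\mathcal B\setminus A_n}\Big(\mathbf 1\{X_{j,n}\le K<x_j(n)\}-\mathbf 1\{\bar X_n<x_j(n)\le K\}\Big).$$

The increments sum to at most $m$. We sum over $n$ and take expectations. The complement of $\mathcal E\cap\mathcal F_K$ contributes $o(1)$, by Cauchy–Schwarz and the second moment bound on the number of peaks. Define a measure on $[0,\infty]$ by

$$\pi_L(\cdot)=h\sum_{n<n_*}\mathbb E\,\#\{j\in\mathcal B\setminus A_n:x_j(n)\in\cdot\}.$$

Its total mass tends to $d$. Since the marks of block $n$ are independent of $\mathcal G_n$, we obtain

$$K\,\pi_L((K,\infty])\le m+2\int_{[0,K]}x\,\pi_L(dx)+o(1).$$

By the portmanteau theorem, any subsequential weak limit $\pi$ satisfies this inequality for every $K$, without the error term. Divide by $K$ and let $K\to\infty$. Dominated convergence gives $\pi(\{\infty\})=0$. By compactness,

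$$\lim_{K'\to\infty}\limsup_{L\to\infty}\pi_L((K',\infty])=0.\tag{A.8}$$

Let $\mathcal H_K$ be the event that $A_{n+1}=A_n$ whenever $X_{j,n}\le K$ for some $j\in A_n$. Take $K'>K$, and suppose such a block has $M_n\le K'$. On $\mathcal E\cap\mathcal F_{K'}$, it has no pair mark at most $K'$. By Fact 2, the designs outside $A_n$ stay below $T_n$, so $A_{n+1}=A_n$. Hence

$$\mathbb P(\mathcal H_K^c)\le2K\pi_L((K',\infty])+o(1),$$

and (A.8) gives $\mathbb P(\mathcal H_K)\to1$.

**Step 3: the exact transitions.** Work on $\mathcal E\cap\mathcal F_K\cap\mathcal H_K$. We prove by induction:

> (I$_n$) If $(j,n')$ is a peak with $n'<n$, and $j$ is not beyond its core at $\tau_n$, then $x_j(n)\le X_{j,n'}$.

This is vacuous for $n=0$. Assume (I$_n$). Then Fact 1 has the further conclusion $M_n\le x$.

Take $j\in\mathcal B\setminus A_n$, and let $x=\min(x_j(n),X_{j,n})$. If $x>K$, then $x_j(n+1)>K$, and (I$_{n+1}$) is vacuous for $j$. If $x\le K$ and $j$ does not pass the corresponding summit, then $x_j(n+1)=x$, and (I$_{n+1}$) holds for $j$. If $j$ does pass it, Fact 2 and (F1) force

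$$\bar X_n<x=x_j(n)=M_n\le K.$$

Conversely, suppose $\bar X_n<M_n\le K$. Apply Lemma A.1(c) at the summit of this pair peak. Alternative (c1) would give $M_n\le\bar X_n$, so (c2) holds. Thus a design outside $A_n$ moves beyond $T_n$. By the previous paragraph, it is the unique design attaining $M_n$. It has left all earlier cores and has no peak in block $n$. So it has $x_j(n+1)>K$ and satisfies (I$_{n+1}$).

Finally, a member of $A_n$ has left all earlier cores. If it has a peak in block $n$, it belongs to $A_{n+1}$ and has left that core too. This completes the induction.

Let $\Gamma_n=\#\{j\in\mathcal B\setminus A_n:x_j(n)>K\}$. Then $\Gamma_0=d$, and $\Gamma_n=0$ exactly when $M_n\le K$. We have shown that

$$\Gamma_{n+1}-\Gamma_n=\mathbf 1\{\bar X_n<M_n\le K\}-\sum_{j\in\mathcal B\setminus A_n}\mathbf 1\{X_{j,n}\le K<x_j(n)\},\tag{A.9}$$

with at most one nonzero indicator.

**Step 4: the forward equation.** For $v\in[0,1]$, let $P_\nu(v,K)=\mathbb P(\Gamma_{\lfloor v/h\rfloor}=\nu)$. Given $\mathcal G_n$, the sum in (A.9) has mean $hK\Gamma_n$. By (A.6), the first indicator has conditional mean $2hM_n\mathbf 1\{M_n\le K\}+O(L^{-1-c})$. For $n=\lfloor v/h\rfloor$,

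$$\mathbb E[M_n;M_n\le K]=KP_0(v,K)-\int_0^KP_0(v,x)\,dx.$$

Sum the increments of $\mathbf 1\{\Gamma_n=\nu\}$ and take expectations, discarding the exceptional event as in Step 2. For each fixed $K$, uniformly in $v$,

$$\begin{aligned}P_\nu(v,K)&=\mathbf 1\{\nu=d\}+\int_0^vK\big[(\nu+1)P_{\nu+1}-\nu P_\nu\big]\,dv'+o(1),\qquad\nu\ge2,\\ P_0(v,K)&=\int_0^v\Big[KP_1-2KP_0+2\int_0^KP_0(v',x)\,dx\Big]dv'+o(1).\end{aligned}$$

The first line is the forward system of a pure death chain. So $P_0+P_1\to G(vK)$, where $G$ is the distribution function of a sum of independent exponential variables with rates $2,\dots,d$. For $d=1$, $G\equiv1$. The Laplace transform of this sum is $\hat G(\theta)=\prod_{\nu=2}^d\nu/(\nu+\theta)$.

Substitute $P_1=G(vK)-P_0+o(1)$ in the second line, and compare two values of $L$. The errors are bounded on bounded $K$-intervals. By dominated convergence and Gronwall's inequality, $P_0(v,\cdot)$ is Cauchy in $L^1$ on each such interval, uniformly in $v$. A second application of Gronwall's inequality gives pointwise convergence. The limit $F$ satisfies

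$$\partial_vF=KG(vK)-3KF+2\int_0^KF(v,x)\,dx,\qquad F(0,K)=0.$$

Let $\varphi(v,\lambda)=\int_0^\infty e^{-\lambda K}F(v,K)\,dK$. With $\theta=\lambda/v$,

$$\partial_v\varphi-3\partial_\lambda\varphi-\frac{2\varphi}{\lambda}=\frac{\hat G(\theta)-\theta\hat G'(\theta)}{\lambda^2}.$$

Along the line $\lambda=2+a-3v$, this reads

$$\frac{d}{dv}\big(\lambda^{2/3}\varphi\big)=\lambda^{-4/3}\big(\hat G(\theta)-\theta\hat G'(\theta)\big).$$

Integrate over $0\le v\le a$ and substitute $y=\lambda/(2+a)$. Then $\theta=3y/(1-y)$ and $\hat G-\theta\hat G'=\psi_m(y)$. With $n_a=\lfloor a/h\rfloor$ and $\lambda_a=2-2a$, we obtain

$$\lim_{L\to\infty}\mathbb E\,e^{-\lambda_aM_{n_a}}=\lambda_a\varphi(a,\lambda_a)=\Psi_m(a).\tag{A.10}$$

**Step 5: the third position.** Take $L=\log t$, $A=A_{n_a}$ and $M=M_{n_a}$. Let $X^\circ$ be the least mark of the two channels of $A$ over the blocks $n_a\le n<n_*$. By independence of the blocks and (A.6),

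$$\mathbb P(X^\circ>x\mid\mathcal G_{n_a})\to e^{-\lambda_ax}\quad\text{uniformly for }x\le K.$$

With probability tending to one, no block meeting $[L-\sqrt L,T_{n_*}]$ has a peak. Every stage with a peak then ends before iteration $t$. Work on this event and on the event of Step 3.

Suppose $M\le K$ and $X^\circ>M$. At $\tau_{n_a}$, each design in $\mathcal B\setminus A$ has an unpassed summit in an earlier core, with mark at most $M$. Until one of these is passed, $A_n=A$. Fact 2 shows that none is passed. Hence $r_{(3)}^{(t)}\le T_{n_a}$.

Suppose instead that $X^\circ<\min(M,K)$. Apply Lemma A.1(c) at the summit of the peak with mark $X^\circ$. Under (c2), a design outside $A$ moves beyond $T_{n_a}$. Under (c1), Fact 1 places each design in $\mathcal B\setminus A$ in the core of one of its peaks with mark at most $X^\circ$. For a design attaining $M$, (I$_{n_a}$) shows that this core lies beyond $T_{n_a}$. In both cases $r_{(3)}^{(t)}\ge T_{n_a}-C$.

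Combining the two cases with (A.10) gives

$$\begin{aligned}\mathbb P\big(r_{(3)}^{(t)}\le T_{n_a}\big)&\ge\Psi_m(a)-e^{-\lambda_aK}-o(1),\\ \mathbb P\big(r_{(3)}^{(t)}<T_{n_a}-C\big)&\le\Psi_m(a)+e^{-\lambda_aK}+o(1).\end{aligned}$$

Here $T_{n_a}/L\to a$ and $r_{(3)}=\log N_{(3)}+O(1)$. Let $K\to\infty$, and apply these bounds on either side of $a$. Continuity of $\Psi_m$ proves (i).

*Proof of (ii).* Since $\Psi_m(1-)=1$, part (i) gives $N_{(3)}^{(t)}/t\to0$ in probability. Lemma 3.1(i) then gives $u_{(1)}/u_{(2)}\to1$. On $\mathcal E$, the top two are best designs.

*Proof of (iii).* Fix distinct $i,j,g\in\mathcal B$. Take $K=1$ and $L_p=\exp(3^p)$, with fresh variables $\xi$ for each $p$. Consider the event that channel $V_{ij}$ has a peak and channel $V_g$ has none. Its probability tends to $(1-e^{-1})e^{-1}$. For large $p$ these events use disjoint blocks, so they are independent.

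By (A.7) and both Borel–Cantelli lemmas, almost surely infinitely many of them occur together with $\mathcal E\cap\mathcal F_1$. Each time, Fact 1 excludes (c1) at the peak of $V_{ij}$, so (c2) holds. Thus, almost surely, for every pair $i,j\in\mathcal B$,

$$\limsup_{t\to\infty}\big(1-\alpha_i^{(t)}-\alpha_j^{(t)}\big)>0.$$

By (ii), on the event that the proportions converge, their limit is almost surely supported on two best designs. That event therefore has probability zero. $\square$

## A.4 Proof of Theorem 3.2

Take $L=\log t$, so that $z=\sqrt{2\log\log t}$, and fix $0<a<a'<1$. Work on the event that $\mathcal E$ holds, $r_{(3)}^{(t)}\le aL$, and every pair channel has height at least $(1-\varepsilon)z$ in some block inside $[a'L,(1+a')L/2]$. By (A.2) and Theorem 3.1, its probability tends to $\Psi_m(a)$.

From the time $R$ reaches $a'L$ until iteration $t$, the top two form a fixed pair $A$. Fix $j\in\mathcal B\setminus A$. Call an iteration *closing* if a member of $A$ is sampled as a challenger. By Lemma A.1(c) and (a), some closing iteration before $t$ has $R\ge a'L$ and $V_j(r_j)\ge(1-\varepsilon)z-1$. Let $t_0$ be the first one.

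We must show that $V_j(r_j)$ does not drift back down. After $t_0$, a *run* starts whenever $j$ is sampled and no run is in progress. It ends just before the sampling in the next closing iteration. Between runs, $r_j$ is constant.

**One run.** Suppose a run starts with $V_j(r_j)\ge(1-\varepsilon)z-2$. Then $\hat\mu_j\le-cze^{-aL/2}$, whereas the members of $A$ have sample means of order at most $ze^{-a'L/2}$. So $j$ is sampled as a challenger. Write $A=\{i,i'\}$, where $i$ is the leader at that moment. Then $D_{ii'}\ge D_{ij}\ge z/2$.

During the run, $i$ is sampled only when $u_i<(\sum_{g\ne i}u_g^2)^{1/2}$, and the reverse inequality held at the start. So, as long as $i'$ is not sampled, the number of samples of $i$ in the run is at most $C$ times the number of samples outside $A$ in the run. The latter is at most $Ce^{aL}$ over all runs together.

Thus $r_i$ moves negligibly, and $D_{ii'}\ge z/3$ persists by (E2). Hence $i'$ cannot become the leader and is not sampled during the run. At the closing iteration, $i$ is the leader and $i'$ is sampled, so $D_{ij}\ge D_{ii'}$. Define

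$$\Theta=D_{ii'}\sqrt{1+s_i^2/s_j^2}-\hat\mu_i/s_j.$$

The difference $V_j(r_j)-\Theta$ has the sign of $D_{ij}-D_{ii'}$. It is nonpositive at the start of the run and nonnegative at the end. So the increment of $V_j(r_j)$ over the run is at least that of $\Theta$.

**Summing over runs.** Within runs, only samples of $j$ and $i$ change $\Theta$. The derivative of $\Theta$ with respect to $1/s_j$ is $O(ze^{-a'L/2})$, and $1/s_j$ increases by at most $Ce^{aL/2}$ in total. So all samples of $j$ together contribute $o(1)$.

An iteration that samples $i$ changes $\Theta$ by $\beta\omega+O(ze^{-a'L})$. Here $\omega$ is the standardized sum of the $\Delta$ new observations, $\beta$ is known before they are taken, and $|\beta|\le Ce^{-a'L/2}$. This holds because $\Theta$ is affine in $\hat\mu_i$, and $s_i$ changes by a relative amount $O(1/N_i)$. There are at most $Ce^{aL}$ such iterations, so the remainders sum to $o(1)$.

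For each deterministic choice of $(A,j)$, the time $t_0$ and the endpoints of the runs are stopping times of the algorithm. Stop the sum of the terms $\beta\omega$ before the bound on $|\beta|$ or on the number of terms would fail. The result is a martingale with variance at most $Ce^{(a-a')L}$. By Doob's inequality, its maximum absolute value tends to zero in probability. There are finitely many choices of $(A,j)$.

By induction over runs, outside an event of vanishing probability, $V_j(r_j)\ge(1-\varepsilon)z-2$ at all iterations between $t_0$ and $t$ that are not inside a run.

If $t$ is inside a run, then $D_{ii'}^{(t)}\ge z/3$. This requires $\max_g\max_{|r-L|\le C}|U_g(r)|\ge z/5$, which has vanishing probability by stationarity. Together with (E1), we get

$$\liminf_{t\to\infty}\mathbb P\Big(\max_{j\in\mathcal B_t}\big|Z_j^{(t)}/z+1\big|\le2\varepsilon\Big)\ge\Psi_m(a).$$

Let $a\uparrow1$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. $\square$

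## A.5 Proof of Theorem 4.1

**A high level is reached.** We claim that, with probability at least $1-L^{-c}$, some stage contains a challenger iteration with $W\ge(1-2\varepsilon)z$.

Inspect one channel in each block, starting with no design flagged. In block $n$, inspect the single channel of the first unflagged design in $\mathcal B\setminus A_n$, if there is one. Otherwise inspect a channel of the pair $A_n$, chosen by a fixed rule. Call the inspection a success if the height is at least $(1-\varepsilon)z$. A success on a single channel flags that design.

The choice of channel is $\mathcal G_n$-measurable. So the successes are independent Bernoulli trials, with success probability at least $L^{-1+\varepsilon}$ by (A.2). By Chebyshev's inequality, there are at least $m+1$ successes with probability at least $1-L^{-c}$. One of them is then on a pair channel, in a block $n$ where all of $\mathcal B\setminus A_n$ is flagged.

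On $\mathcal E$, apply Lemma A.1(c) at its summit. Alternative (c1) proves the claim. Under (c2), a flagged design $j$ has passed its summit in the block $n'<n$ where it was flagged. It did so either in stage $n'$, when $j\notin A_{n'}$, or later, when $r_j\le R-w$. Lemma A.1(b) then proves the claim.

By Borel–Cantelli, almost surely both $\mathcal E$ and the claim hold for all large $L=2^p$.

**Lower bound.** Let $i\notin\mathcal B$. At the iteration just found, the leader is a best design with position at least $\sqrt L$, while $N_i\le Cz^2$. Hence

$$(1-2\varepsilon)z\le D_{\hat bi}\le\frac{\delta_i\sqrt{N_i}}{\sigma_i}-Z_i+o(1).$$

This forces $N_i\to\infty$. The strong law then gives $Z_i=o(\sqrt{N_i})$. For a general $t$, choose $L=2^p$ with $2L\le R<4L$, so that $z^2\cong2\log\log t$. Since $N_i$ is nondecreasing,

$$\liminf_{t\to\infty}\frac{N_i^{(t)}}{\log\log t}\ge(1-2\varepsilon)^2\,\frac{2\sigma_i^2}{\delta_i^2}\quad\text{a.s.}$$

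**Upper bound.** We now know that $\hat\mu_i\to-\delta_i$, while the sample means of the top two tend to zero. So $i$ is eventually sampled only as a challenger. At such an iteration, choose $L=2^p$ with $L\le R<2L$. By (A.1) and (E1), the standardized difference of the top two is at most $\sqrt{1+\varepsilon}\,z$. Therefore

$$(1+o(1))\frac{\delta_i\sqrt{N_i}}{\sigma_i}=D_{\hat bi}=W\le\sqrt{1+\varepsilon}\,z.$$

Apply this at the last sampling of $i$ before $t$. It gives

$$\limsup_{t\to\infty}\frac{N_i^{(t)}}{\log\log t}\le(1+\varepsilon)\frac{2\sigma_i^2}{\delta_i^2}\quad\text{a.s.}$$

Letting $\varepsilon\downarrow0$ along a sequence proves the almost sure limit.

**Expectation.** All positions before iteration $t$ lie in $[r_{\min},\log t+C]$. By (A.3), $\mathbb E\exp(\zeta_t^2/4)\le C\log t$, and hence $\mathbb E\zeta_t^4=O((\log\log t)^2)$. By Lemma 3.1(ii), $N_i^{(t)}/\log\log t$ is bounded in $L^2$ for large $t$. It therefore converges in $L^1$, which completes (i). Multiplying by $\delta_i$ and summing over $i\notin\mathcal B$ gives (ii). $\square$
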